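# Pruning and Listing the Confounding Vertices of the Local Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The LP relaxation of MAP inference fails when some fractional vertex of the local polytope is better than every integral one. Lindgren, Dimakis and Klivans called such vertices *confounding*. They showed that branch-and-bound needs $O(M)$ LP calls when the confounding vertices have $M$ distinct singleton marginals, and they asked whether these vertices can be provably enumerated.

We answer this question and improve their bound, for binary pairwise models with any graph and any weights. The $N$ best vertices of the local polytope can be listed in time polynomial in $N$ and the input size. With three labels, or with factors on three variables, the same task is NP-hard. Exact MAP inference needs only $O(n(M^{0.631}+\log n))$ LP calls in expectation. It also takes polynomial time under a much weaker condition than polynomial $M$: it is enough that polynomially many LP optima arise from clamping variables to their MAP values.

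## 1 Introduction

MAP inference asks for a most probable configuration of a graphical model. A binary pairwise model, or Ising model, consists of a graph $G=(V,E)$ on $V=\{1,\dots,n\}$ and rational weights $\theta\in\mathbb Q^V$ and $W\in\mathbb Q^E$. Its MAP assignment is

$$x^*=\arg\max_{x\in\{0,1\}^V}\ \sum_{i\in V}\theta_ix_i+\sum_{ij\in E}W_{ij}x_ix_j .$$

Computing $x^*$ is NP-hard. The standard relaxation maximizes

$$c(q)=\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij}$$

over the *local polytope*

$$P=\bigl\{q:\ 0\le q_i\le1\ \ \forall i\in V,\quad \max\{0,q_i+q_j-1\}\le q_{ij}\le\min\{q_i,q_j\}\ \ \forall ij\in E\bigr\}.$$

Lindgren, Dimakis and Klivans [18] proposed an explanation of why exact inference is often fast. A fractional vertex of $P$ is **confounding** if its value exceeds that of $x^*$. The *singleton marginal* of a point $q$ is the vector $(q_i)_{i\in V}$. Throughout, $M$ denotes the number of distinct singleton marginals of confounding vertices. They proved that branch-and-bound finds $x^*$ with $2M$ LP calls after the root.

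Two questions remain. The first is whether this condition can be checked. The procedure in [18] for estimating $M$ also generates points that are not vertices, and the authors ask whether the vertices of the local polytope can be provably enumerated. The second is whether an algorithm has to pay for every confounding marginal. Their experiments suggest that it does not.

**Our contributions:**

- We answer the enumeration question. For every binary pairwise model, the $N$ best vertices of $P$ can be listed in order in time polynomial in $N$ and the input size. The confounding singleton marginals can be listed in time polynomial in $M$ and the input size (Theorem 5 and Corollary 6).

- We show that this is as far as enumeration goes. With three labels, or with factors on three binary variables, deciding whether there are more than $k$ confounding vertices is NP-hard, and W[2]-hard with parameter $k$ (Theorem 12).

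- We prune confounding vertices at a polynomially faster rate. A randomized algorithm that never errs finds $x^*$ with $O(n(M^{\log_32}+\log n))$ expected LP calls, where $\log_32<0.631$ (Theorem 2).

- We weaken the condition for polynomial-time inference. Let $K$ be the number of LP optima that arise when variables are clamped to their values in $x^*$. Then $x^*$ can be found deterministically with $2nK^2$ LP calls (Theorem 1). We always have $K\le M+1$, and there are models with $K<n$ and $M=2^{n-2}-1$.

## 2 Background and Related Work

Counting confounding vertices goes back to the work of Dimakis, Gohari and Wainwright on LP decoding [8]. The bound of [18] holds for every 0-1 integer program. To our knowledge it was also the best bound in terms of $M$ for Ising models. Other guarantees for exact optimization assume integer weights and a small integrality gap [12], stability [15], or random data with few constraints [4, 6]. We make none of these assumptions.

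The vertices of a 0-1 polytope can be ranked by the partitioning method of Murty and Lawler [16, 19]; see also [5]. Provan [21] enumerates the vertices of network polyhedra without regard to an objective. For general polytopes, finding the $N$ best vertices is polynomial for constant $N$ and NP-hard for $N=n^{\varepsilon}$ [2, 13, 18]. Partitioning does not apply directly to $P$, because the constraint $q_i=\frac12$ creates new vertices.

Our inference algorithms compare two partial assignments by fixing the variables on which they agree. This operation is familiar as a way to improve complete solutions, under the names optimized crossover [1, 23] and fusion move [17]. We use it to eliminate partial assignments through persistency [11], which is also the basis of probing [24]. The exponent $\log_32$ comes from the sumset inequality of Woodall [25] and of Hajela and Seymour [10]. Lemma 9 below is a form of the known bisubmodularity of the relaxation [14]. Our hardness proof uses the idea of Průša and Werner [22] of encoding linear equations in a three-label local polytope.

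### 2.1 Notation and known facts

In Sections 3 and 4 we break ties by adding $\delta(3^{-1},3^{-2},\dots)$ to the vector of weights, for a small $\delta>0$ of polynomial bit length. This preserves all strict comparisons between half-integral points and gives distinct half-integral points distinct values. A fractional vertex that was tied with the optimum may now count as confounding.

For $R\subseteq V$, let $\partial R$ be the set of nodes outside $R$ with a neighbor in $R$. Two points *agree off $R$* if they are equal on all nodes outside $R$ and on all edges with no end in $R$. To *clamp* a node is to fix it to $0$ or $1$. Any set of clamps defines a *clamped face* of $P$.

Let $q\in P$ be half-integral, and put $F(q)=\{i:q_i=\frac12\}$. The components of $G[F(q)]$ are the *fractional components* of $q$. An edge with an integral end has $q_{ij}=q_iq_j$. An edge inside $F(q)$ has a *sign*: it is *even* if $q_{ij}=\frac12$ and *odd* if $q_{ij}=0$. Every choice of signs is feasible. A cycle is *frustrated* if it has an odd number of odd edges, and a signed graph is frustrated if it contains such a cycle.

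**Fact A** ([20] and [18, Theorem 6]). The vertices of $P$ are exactly the half-integral points whose fractional components are all frustrated.

In particular, every nonempty face has a unique optimum.

**Fact B** (persistency [11]). The best integral point of a clamped face agrees with the optimum $q$ of that face at every node where $q$ is integral.

Finally, a fractional component that is not frustrated has two complementary 0-1 assignments in which exactly the odd edges have unequal ends. Substituting them into $q$ gives two points of $P$ with average $q$. We call these the two *roundings* of the component.

## 3 Provable MAP Inference with Fewer LP Calls

**Definition.** A set $F\subseteq V$ is a *stopping set* if, after every node outside $F$ is clamped to its value in $x^*$, the LP optimum equals $\frac12$ on all of $F$. Let $K$ be the number of stopping sets, including the empty set.

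The name is borrowed from erasure decoding [7]: if $x^*$ is erased on $F$, the LP recovers none of the erased values. By Fact B, the optimum of any clamped face containing $x^*$ arises from a stopping set, so this agrees with the description of $K$ in the introduction. Distinct nonempty stopping sets give distinct confounding singleton marginals, so $K\le M+1$.

A *prefix* is an assignment $p\in\{0,1\}^k$ to the first $k$ nodes. In a *duel* between prefixes $p$ and $p'$ of the same length, we clamp the nodes on which they agree and compute the LP optimum $q$. A prefix *loses* if it differs from $q$ at a node where $q$ is integral. If neither loses, the duel is a *draw*. In a draw,

$$q_i=\tfrac12(p_i+p'_i)\qquad\text{for all } i\le k. \tag{1}$$

**Algorithm 1: Elimination by duels**

```
A ← {empty prefix}
for k = 1, ..., n:
    A ← A × {0,1}
    play a duel between every two members of A
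    remove from A every prefix that lost a duel
return the best assignment in A
```

**Theorem 1.** *Algorithm 1 returns $x^*$ after at most $2nK^2$ LP calls. Given an upper bound $\bar K\ge K$, a randomized variant returns $x^*$ with probability at least $\frac12$ after at most $2n^2\bar K$ LP calls.*

To see how far apart $K$ and $M$ can be, take the path $1,2,\dots,n-2$ and a triangle on $n-2,n-1,n$. Each triangle edge earns $1$ if its ends differ. The path edge $(i,i+1)$ earns $i/n^2$ if its ends agree. The MAP value is less than $3$.

By Fact A, every fractional vertex has $F(q)=\{j,\dots,n\}$ for some $j\le n-2$, so $K\le n-1$. Every assignment to $1,\dots,j-1$ extends to such a vertex of value at least $3$, so $M=2^{n-2}-1$. Since the path weights increase, clamping $1,\dots,j-1$ leaves all of $j,\dots,n$ fractional. Hence branch-and-bound visits all $M$ marginals if it branches on the first fractional node. Another branching order would do better here, but Theorem 1 holds for every order.

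For the bound in terms of $M$ we cannot afford all pairs, so we choose the duels at random. Let $\operatorname{val}(p)$ be the LP value when the first $k$ nodes are clamped to $p$.

**Algorithm 2: Random duels**

```
t ← ⌈ln(4n)⌉
loop:
    A ← {empty prefix};  β ← −∞
    for k = 1, ..., n:
        A ← A × {0,1};  compute val(p) for every p in A
        repeat 8t times, stopping early if |A| ≤ t:
            T ← the t+1 members of A with the largest val
            sample (p, p') from T × T as in Lemma 4
            play the duel and remove any loser from A
        discard all but the t members of A with the largest val
        β ← the maximum of β and val(p) over the discarded p
    if the best assignment in A has value greater than β: return it
    t ← 2t
```

**Theorem 2.** *Algorithm 2 returns $x^*$. Its expected number of LP calls is $O\bigl(n(M^{\log_32}+\log n)\bigr)$.*

Both proofs use only half-integrality and persistency. If nothing else is known, and the relaxation is accessed only through clamped LP calls, then the exponent $\log_32$ of $M$ and the exponent $1$ of $\bar K$ are optimal. To see this, give each $r\in\{0,\frac12,1\}^n$ the value $|F(r)|$, add a bonus of $\frac12$ at one hidden $z\in\{0,1\}^n$, and take the convex hull of the pairs $(r,\text{value})$. Every call returns $\frac12$ on all unclamped nodes, so persistency holds. The bonus is seen only when all nodes are clamped to $z$. Thus $\Omega(2^n)$ calls are needed, while $K=2^n$ and $M<3^n$. This lower bound does not apply to algorithms that read the weights of an Ising model.

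### 3.1 Proof of Theorem 1

**Lemma 3.** *Let $p^*$ be the prefix of $x^*$ of length $k$. Then $p^*$ never loses a duel, and it draws with at most $K-1$ other prefixes.*

*Proof.* Consider a duel between $p^*$ and $p\ne p^*$, with face $Q$ and optimum $q$. The face contains $x^*$, so $x^*$ is its best integral point. By Fact B, $q$ agrees with $x^*$ at all nodes outside $F(q)$. Hence $p^*$ does not lose.

Now clamp every node outside $F(q)$ to $x^*$. The resulting face lies in $Q$ and contains $q$, so its optimum is $q$. Thus $F(q)$ is a stopping set. In a draw, (1) gives

$$F(q)\cap\{1,\dots,k\}=\{i:p_i\ne p_i^*\}.$$

So $F(q)$ is nonempty and determines $p$. ∎

By Lemma 3, $p^*$ survives every step of Algorithm 1. Every other survivor drew with $p^*$, so at most $K$ prefixes survive each step. Each step therefore plays at most $\binom{2K}{2}\le2K^2$ duels, and the final list contains $x^*$.

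For the randomized variant, let $t$ be the least power of two with $t\ge n\bar K$. Extend the list without duels until it has $2t$ members. Whenever it has $2t$ members, pair them by a uniformly random perfect matching and play the $t$ duels. Remove one member of each pair, choosing a loser if there is one.

The prefix $p^*$ can be removed only after a draw. In each step this has probability at most $(K-1)/(2t-1)\le 1/(2n)$. So $x^*$ survives with probability at least $\frac12$, and there are at most $nt\le 2n^2\bar K$ calls. ∎

### 3.2 Proof of Theorem 2

Let $\gamma=\log_43$. For all $a_0,a_1,b_0,b_1\ge0$,

$$(a_0b_0)^\gamma+\max\{a_0b_1,a_1b_0\}^\gamma+(a_1b_1)^\gamma\ \ge\ \bigl((a_0+a_1)(b_0+b_1)\bigr)^\gamma. \tag{2}$$

This inequality underlies the bound $|A+A'|\ge(|A||A'|)^\gamma$ for subsets of the cube [10, 25]. It is the case of two functions in dimension one of [3, Theorem 1.4]. The usual induction for that bound yields a sampler.

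**Lemma 4.** *For nonempty $T,T'\subseteq\{0,1\}^k$, one can sample $(p,p')\in T\times T'$ so that every value of $p+p'$ has probability at most $(|T||T'|)^{-\gamma}$.*

*Proof.* The case $k=0$ is trivial. Otherwise split the sets by their first coordinate, and give $(a,b)\in\{0,1\}^2$ the weight $\pi_{ab}=(|T_a||T'_b|)^\gamma$. Discard the lighter of $(0,1)$ and $(1,0)$. Choose one of the other three pairs with probability proportional to its weight, and recurse on the remaining coordinates of $T_a$ and $T'_b$.

The three pairs have different sums, so each value of $p+p'$ is compatible with only one of them. By (2), that pair is chosen with probability at most $\pi_{ab}(|T||T'|)^{-\gamma}$. By induction, the remaining coordinates then have the required sum with probability at most $1/\pi_{ab}$. ∎

If the sets are stored in tries with subtree sizes, a sample takes time polynomial in $n$. Rounding the probabilities within a factor $1+1/n$ changes the bound only by a constant factor.

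**Correctness.** The prefix of $x^*$ never loses a duel. If it is discarded, then $\beta\ge c(x^*)$, and that pass of the outer loop returns nothing. So the only possible output is $x^*$.

**Running time.** Call a prefix $p$ *live* if $\operatorname{val}(p)\ge c(x^*)$. A pass that discards no live prefix keeps $x^*$ and has $\beta<c(x^*)$, so it returns.

Suppose two live prefixes $p,p'$ draw, allowing $p=p'$. The optimum $q$ of their duel is a vertex of $P$ with $c(q)\ge\operatorname{val}(p)\ge c(x^*)$. It is therefore $x^*$ or a confounding vertex. By (1), its singleton marginal determines $p+p'$. So at most $M+1$ values of $p+p'$ lead to a draw between live prefixes.

Consider a pass with $t^{\log_23}\ge2(M+1)$. By Lemma 4, whenever all members of $T$ are live, the next duel has a loser with conditional probability at least $\frac12$.

Suppose a live prefix is discarded in step $k$. Then more than $t$ live prefixes remained after the duels of that step. So all $8t$ duels were played, each on a set $T$ of live prefixes. Fewer than $t$ of them had a loser, since the step began with $|A|\le2t$. By Hoeffding's inequality, this has probability at most

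$$\Pr\bigl[\operatorname{Bin}(8t,\tfrac12)<t\bigr]\le e^{-9t/4}\le\frac1{4n}.$$

Every such pass therefore returns with probability at least $\frac34$. A pass makes at most $10nt$ calls, and $t$ doubles between passes. Summing the geometric series gives the stated bound. ∎

## 4 Enumerating the Vertices of the Local Polytope

Fix a rational threshold $\tau$, and call a point $q\in P$ *good* if $c(q)\ge\tau$. Let $S$ be the number of distinct singleton marginals of good vertices.

**Theorem 5.** *The singleton marginals of the good vertices can be listed in time polynomial in the input size and $S$. The good vertices themselves can be listed in time polynomial in the input size and their number.*

**Corollary 6.** *Given $N$, the following can be done in time polynomial in the input size and $N$.*

1. *List the $N$ best vertices of $P$ in order, or all vertices if there are fewer.*
2. *Decide whether $M\le N$, and if so list the confounding singleton marginals.*

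*Proof.* Running Theorem 5 with a time limit decides whether there are at most $N$ good vertices, or good marginals, and lists them if so. Vertex values are distinct and have a common denominator of polynomial bit length. So binary search on $\tau$ proves the first claim.

For the second, run the branch-and-bound algorithm of [18] for $2N+1$ calls. If it has not finished, then $M>N$. Otherwise take $\tau=c(x^*)$, for which $S=M+1$. ∎

The first claim also holds for every face of $P$, by putting a large penalty on the slack of the inequalities that define the face. One such face is the fractional stable set polytope, given by $q_{ij}=0$ for all edges.

Once a frustrated cycle is known, the fractional components containing it are easy to list. The difficulty is to find enough cycles. We do this by descending from large components to smaller ones, and by assembling new cycles from at most four inexpensive pieces. The resulting running time is $O(S^{10})$ times a polynomial in the input size. We have not tried to optimize the exponent.

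### 4.1 Proof of Theorem 5

The *preferred* sign of an edge is even if $W_{ij}>0$ and odd if $W_{ij}<0$. After tie-breaking, no weight is zero. The value of a choice of signs is its contribution to $c$.

**Definition.** A *cell* is a pair $(R,b)$ such that some good vertex has $R$ as a fractional component and takes the values $b\in\{0,1\}^{\partial R}$ on $\partial R$.

There are at most $nS$ cells.

**Definition.** A *slice* is a subset of $P$ obtained by fixing some nodes to values in $\{0,\frac12,1\}$ and fixing the signs of some edges whose ends are both fixed to $\frac12$. It is *anchored* if every node fixed to $\frac12$ is connected, through such nodes, to a frustrated cycle whose signs are all fixed.

The theorem follows from four lemmas, which we prove in Section 4.2.

**Lemma 7.** *Prescribe the signs of some edges of a graph. If some completion is frustrated, then the best frustrated completion gives the non-preferred sign to at most one of the other edges. In particular, it can be found in polynomial time.*

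**Lemma 8.** *The optimum of an anchored slice is a vertex of $P$. For a signed frustrated cycle $Z$, there is a procedure $\operatorname{Grow}(Z)$ with $O(n(S+1))$ LP calls that lists the cells given by the fractional component containing $Z$, over all good vertices that contain $Z$ with its signs.*

**Lemma 9.** *Let $Q$ be a clamped face with optimum $y$, and let $v\in Q$ be half-integral. Let $R$ be a component of the graph induced by the nodes where $(v+y)/2$ is fractional.*

1. *The point $v'$ that equals $v$ on $R$ and on the edges meeting $R$, and agrees with $y$ off $R$, lies in $Q$ and has $c(v')\ge c(v)$.*
2. *Some half-integral $u\in Q$ equals $\frac12$ on $R$, agrees with $y$ off $R$, and has $c(u)\ge c(v)$. We may require either that $u$ has the signs of $y$ inside $R\cap F(y)$, or that it has the signs of $v$ inside $R\cap F(v)$.*

**Lemma 10.** *Let $Q$ be a clamped face whose optimum $y$ is good. In time polynomial in the input size and $S$, one can compute a list $\operatorname{Seeds}(Q)$ of signed frustrated cycles with the following property.*

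*Suppose that a good vertex $u\in Q$ has a fractional component $R$, that $u$ agrees with $y$ off $R$, and that $y$ is integral on $R$. Then some good vertex $u^+\in Q$ has a fractional component $R^+\supseteq R$, agrees with $y$ off $R^+$, and contains a cycle of the list, with its signs, inside $R^+$.*

**Algorithm 3: List all cells**

```
def Explore(Q):
    y ← optimum of Q
    if y is not good: return
    cycles ← Seeds(Q), together with one frustrated cycle
             from each fractional component of y
    for Z in cycles and (R, b) in Grow(Z):
        if (R, b) is not in cells:
            add (R, b) to cells
            for i in R and a in {0,1}:
                Explore(the face of P that clamps only ∂R to b and i to a)

cells ← { }
Explore(P)
```

The algorithm explores at most $1+2n^2S$ faces, so it runs in time polynomial in the input size and $S$.

**Algorithm 3 finds every cell.** Fix a cell $(F,b)$. Call an explored face *promising* if it contains a good half-integral point $v$ that has $F$ as a frustrated fractional component and equals $b$ on $\partial F$. The *size* of a promising face is the number of nodes reachable from $F$ through unclamped nodes.

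The face $P$ is promising. Choose a promising face $Q$ of least size, with witness $v$ and optimum $y$. Since $v$ is good, so is $y$. Apply Lemma 9 to the component $R$ that contains $F$. On $\partial R$, the points $v$ and $y$ are equal and integral.

We claim that the algorithm finds a cell $(R^+,y|_{\partial R^+})$ such that $R^+\supseteq R$ and no node of $R^+$ is clamped in $Q$. There are two cases.

- Suppose $y$ has a fractional node in $R$. Then $R$ contains a whole fractional component of $y$. Take $u$ from Lemma 9 with the signs of $y$. It contains the cycle chosen from that component. Its fractional components other than $R$ are those of $y$, so $u$ is a good vertex by Fact A. Hence Grow finds the cell with $R^+=R$.

- Suppose $y$ is integral on $R$. Take $u$ from Lemma 9 with the signs of $v$. It contains a frustrated cycle of $v$ in $F$, so again it is a good vertex. Lemmas 10 and 8 give the required cell.

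Suppose now that $R^+\ne F$. Since $R^+$ is connected, it contains a node $i\in\partial F$. The algorithm explores the face $Q'$ that clamps $\partial R^+$ to $y$ and $i$ to $b_i$.

The point $v'$ of Lemma 9 is good. It equals $v$ on $R\cup\partial R$, which contains $F\cup\partial F$, and it has the signs of $v$ in $F$. It equals $y$ on $\partial R^+$. Hence $v'\in Q'$, and $Q'$ is promising. But the size of $Q'$ is at most $|R^+|-1$, while the size of $Q$ is at least $|R^+|$. This contradicts the choice of $Q$.

Therefore $R^+=R=F$. Since $y=v=b$ on $\partial F$, the cell found is $(F,b)$.

**From cells to singleton marginals.** We search a tree of anchored slices with root $P$. In a given slice, let $i$ be the first node that is not fixed. Create the following children.

- One child clamps $i$ to $0$, and one clamps $i$ to $1$.
- For each cell $(R,b)$ with $i\in R$ that is compatible with the values fixed so far, one child fixes $R$ to $\frac12$ with its best frustrated signs and clamps $\partial R$ to $b$.

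Discard every child whose optimum is not good. Any two children of a slice disagree on the value of some node. By Lemma 8, every remaining slice contains a good vertex. So there are at most $S$ slices at each depth, and the depth is at most $n$.

A good vertex remains a good vertex when each of its fractional components is given its best frustrated signs. This vertex follows a path to a leaf, where all nodes are fixed. The leaves therefore give exactly the required singleton marginals.

**From singleton marginals to vertices.** For each singleton marginal, branch on the signs of the edges one at a time. Applying Lemma 7 to each fractional component decides whether a partial choice of signs extends to a good vertex. So each good vertex costs polynomial additional time. ∎

### 4.2 Proofs of the lemmas

*Proof of Lemma 7.* Let $\sigma$ be the best frustrated completion and $Z$ a frustrated cycle in it. Let $\sigma_0$ be the completion by preferred signs. If $Z$ is frustrated in $\sigma_0$, then $\sigma=\sigma_0$. Otherwise $\sigma$ and $\sigma_0$ differ on some edge $e$ of $Z$. Reversing only $e$ in $\sigma_0$ frustrates $Z$ and is at least as good as $\sigma$. ∎

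*Proof of Lemma 8.* For every node fixed to $\frac12$, add two new nodes forming a triangle with it. On each triangle edge $jk$, require $q_{jk}=0$ and $q_{jk}=q_j+q_k-1$. This forces all three nodes to $\frac12$. A fixed sign is imposed by $q_{ij}=0$ or by $q_{ij}=q_i$. All of these equations make defining inequalities tight. So the slice is, up to constant coordinates, a face of a larger local polytope. Its optimum $q$ is therefore half-integral.

A fractional component of $q$ that contains a fixed node is frustrated, because the slice is anchored. Any other fractional component is frustrated too. Otherwise its two roundings would lie in the slice, and one would be better than $q$. By Fact A, $q$ is a vertex of $P$.

The procedure Grow starts from the slice that fixes $Z$ and its signs. While some unfixed node is adjacent to a node fixed to $\frac12$, it branches on the three values of that node. It discards slices whose optimum is not good. All these slices are anchored, so at most $S$ survive at each depth. The leaves give exactly the required cells. ∎

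*Proof of Lemma 9.* No node of $R$ is clamped, and $v$ and $y$ are equal and integral on $\partial R$. We use the following observation twice: if $v+y-z\in Q$, then $c(v+y-z)\le c(y)$, and so $c(z)\ge c(v)$.

In both $v'$ and $v+y-v'$, each edge together with its two ends is copied from just one of $v$ and $y$. So both points lie in $Q$, which proves the first claim.

For the second claim, the node values of $u$ are prescribed, and we must define $u_{ij}$ on each edge with $i\in R$. The triple $(v_i,v_j,v_{ij})$ is the average of $(a,b,ab)$ over two points $(a,b)\in\{0,1\}^2$, which may coincide. The same holds for $y$. We select two of these four points.

- If $j\notin R$, the second coordinate is constant and the first is not. Select two points that differ in the first coordinate.

- If $j\in R$, neither coordinate is constant. Corners of a square that pairwise share a coordinate all lie on one side. So two of the four points differ in both coordinates, and we select them. If both ends are fractional in $y$, we may select the two points of $y$, and likewise for $v$.

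Let $u_{ij}$ be the average of $ab$ over the selected points. These two points show that $u$ satisfies the constraints of the edge. The other two show the same for $v+y-u$. On edges that do not meet $R$, we have $u=y$ and $v+y-u=v$. On $R$, the node values $v_i+y_i-\frac12$ lie in $[0,1]$. So $u$ and $v+y-u$ both lie in $Q$. ∎

*Proof of Lemma 10.* Exchanging the two labels of a node is an affine symmetry of $P$. It turns $c$ into another Ising objective plus a constant. It reverses the signs of the edges at that node, so it preserves frustration. We may therefore assume that $y_i=0$ for all $i\notin F(y)$.

Put $B=c(y)-\tau\ge0$. Let $Y$ be the set of unclamped nodes outside $F(y)\cup\partial F(y)$. For $e\in E\cup\{\text{none}\}$, let $\sigma_e$ give every edge its preferred sign, except that the sign of $e$ is reversed. For $X\subseteq Y$, define

$$w(X)=-\sum_{i\in X}\theta_i-\sum_{\substack{ij\in E\setminus\{e\},\ i,j\in X\\ W_{ij}>0}}W_{ij}. \tag{3}$$

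The function $w$ depends on $e$, which we suppress in the notation.

Let $y^X$ be obtained from $y$ by setting $X$ to $\frac12$, making the edges in the second sum even and all other edges inside $X$ odd. Since $y=0$ on $X\cup\partial X$, we have $y^X\in Q$ and

$$c(y^X)=c(y)-\tfrac12w(X).$$

Hence $w$ takes distinct values and is positive on nonempty sets. By (3), it is submodular. It is also additive over the *even components* of $X$, meaning the components of the graph formed by the $\sigma_e$-even edges inside $X$.

Let $\operatorname{cl}(X)$ be the minimizer of $w$ among the supersets of $X$ in $Y$. It can be computed by a minimum cut, and $\operatorname{cl}(\operatorname{cl}(X))=\operatorname{cl}(X)$. The map is also monotone. Indeed, if $X\subseteq X'$, $A=\operatorname{cl}(X)$ and $A'=\operatorname{cl}(X')$, then

$$w(A\cap A')\le w(A)+w(A')-w(A\cup A')\le w(A),$$

so $A\subseteq A'$.

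**Light sets.** Call $X\subseteq Y$ *light* if $w(X)\le B$. We claim that there are at most $S^2$ light sets.

Let $X$ be light, and let $C$ be a component of $G[X]$. If $C$ is not frustrated in $y^X$, the two roundings of $y^C$ on $C$ lie in $Q$. Their losses relative to $c(y)$ are nonnegative and sum to $w(C)$, so each is at most $w(C)$. If $C$ is frustrated, keeping it fractional loses $w(C)/2$.

Now round all unfrustrated components of $y^X$ one way, and then all of them the other way. Losses add over components. So this gives two vertices, each of value at least $c(y)-w(X)\ge\tau$, with average $y^X$. Thus $X$ is determined by the singleton marginals of two good vertices, which proves the claim.

We list the light sets by branching on the nodes of $Y$. A minimum cut decides whether a partial choice extends to a light set.

The next lemma, proved below, shows that light sets suffice to find cycles of up to twice their cost.

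**Lemma 11.** *Suppose $X=\operatorname{cl}(X)$, $w(X)\le2B$, and $G[X]$ is frustrated under $\sigma_e$. Then there are light sets $L_1,\dots,L_4\subseteq X$ and nodes $a,a'\in X$ such that $\operatorname{cl}(L_1\cup\dots\cup L_4\cup\{a,a'\})$ induces a frustrated graph.*

**The list.** For every $e$, every four light sets and every two nodes of $Y$, compute the closure of their union. If it contains a cycle that is frustrated under $\sigma_e$, add one such cycle with its signs to $\operatorname{Seeds}(Q)$. There are at most $(|E|+1)n^2S^8$ choices.

Let $u$ and $R$ be as in Lemma 10. Then $R\subseteq Y$. By Lemma 7, we may assume that the signs of $u$ in $R$ are those of $\sigma_e$, where $e$ is an edge inside $R$ or none.

For $R\subseteq X\subseteq Y$, let $u^X$ be obtained from $y$ by setting $X$ to $\frac12$ with the signs $\sigma_e$. It can differ from $y^X$ only on $e$. Therefore

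$$c(u^X)=c(y)-\tfrac12w(X)-\kappa,$$

where $\kappa=|W_e|/2$ if $e$ is an edge with $W_e<0$, and $\kappa=0$ otherwise. Since $u=u^R$ is good, $w(R)\le2B$.

Put $R^+=\operatorname{cl}(R)$ and $u^+=u^{R^+}$. Then $w(R^+)\le w(R)$, so $u^+$ is good. The graph $G[R^+]$ is connected, because deleting a component that misses $R$ would decrease $w$. It is frustrated because $G[R]$ is. So $u^+\in Q$ is a good vertex with fractional component $R^+$.

Apply Lemma 11 to $R^+$. The closure that it provides lies in $R^+$ by monotonicity. The cycle listed for that closure therefore lies in $R^+$ and has the signs of $u^+$. ∎

*Proof of Lemma 11.* Order the even components of $X$ arbitrarily. Let $C$ be the first one at which the running total of $w$ exceeds $B$, or the last one if this never happens. Let $L_1$ be the union of the earlier components and $L_2$ the union of the later ones. Both are light, since $w(X)\le2B$.

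Take a frustrated cycle in $X$. If it avoids $C$, it lies in $L_1\cup L_2$ and we are done. Otherwise cut it at its nodes in $C$. One of the pieces has an odd number of odd edges. Its ends $s,t$ lie in $C$, possibly with $s=t$, and its interior lies in $L_1\cup L_2$.

It now suffices to find $L_3,L_4,a,a'$ whose closure contains a path of even edges from $s$ to $t$. Together with the piece, that path forms a closed walk with an odd number of odd edges, and any such walk contains a frustrated cycle.

Choose a path $s=r_0,r_1,\dots,r_\ell=t$ of even edges in $C$, and put

$$X_{g,h}=\{r_0,\dots,r_g\}\cup\{r_h,\dots,r_\ell\}.$$

We maintain light sets $L_3,L_4\subseteq X$ with

$$\{r_0,\dots,r_{g-1}\}\subseteq L_3,\qquad\{r_{h+1},\dots,r_\ell\}\subseteq L_4 .$$

Initially $g=0$, $h=\ell$ and $L_3=L_4=\emptyset$.

The set $\operatorname{cl}(X_{g,h})$ lies in $X$, and its weight is at most $w(X)\le2B$. Suppose $s$ and $t$ lie in different even components of this set. Since $w$ is nonnegative and additive, one of these two components is light.

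If the component of $s$ is light, we take it as the new $L_3$ and increase $g$ by one. This preserves the invariant, because that component contains $r_0,\dots,r_g$. Otherwise we take the component of $t$ as the new $L_4$ and decrease $h$ by one.

The process stops at the latest when $X_{g,h}$ is the whole path. When it stops, $\operatorname{cl}(X_{g,h})$ contains a path of even edges from $s$ to $t$. Put $a=r_g$ and $a'=r_h$. Then $X_{g,h}\subseteq L_3\cup L_4\cup\{a,a'\}$, and monotonicity completes the proof. ∎

## 5 Larger Alphabets and Higher-Order Factors

For a general graphical model, a point of the local polytope consists of a distribution for each node and for each factor, such that the marginals of each factor are the distributions of its nodes. The branch-and-bound guarantee of [18] still holds in this setting. We show that its hypothesis can no longer be checked efficiently.

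**Theorem 12.** *Consider pairwise models with three labels, or binary models with factors on three variables. In either class, deciding whether there are more than $k$ confounding vertices is NP-hard, and W[2]-hard with parameter $k$. This holds even when the MAP assignment and $k$ confounding vertices are given. The same is true for confounding singleton marginals.*

Consequently, Theorem 5 and Corollary 6 fail for both classes unless P = NP. Unless FPT = W[2], the $N$ best vertices cannot even be found in time $f(N)$ times a polynomial in the input size, for any computable $f$.

*Proof.* We reduce from Set Cover, which is NP-hard and W[2]-hard [9]. We are given sets $U_1,\dots,U_r$ with union $\Omega$, and we ask whether at most $k$ of them cover $\Omega$. Assume $2\le k\le r$.

**A cone.** Let $C$ be the cone of nonnegative vectors $(\lambda,x,s,z,t)$ that satisfy

$$\sum_{i=1}^r x_{ji}=\lambda,\qquad x_{ji}+s_{ji}=z_j,\qquad \sum_{j=1}^k\ \sum_{i:\,\omega\in U_i}x_{ji}=\lambda+t_\omega$$

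for all $j\le k$, $i\le r$ and $\omega\in\Omega$. Take the objective

$$\varphi=\sum_{j=1}^kz_j-\bigl(k-\tfrac12\bigr)\lambda .$$

The face $\lambda=0$ has exactly $k$ extreme rays $\rho_1,\dots,\rho_k$. The ray $\rho_j$ has $z_j=s_{j1}=\dots=s_{jr}$ and all other coordinates zero. The objective is positive on each of them.

Any other extreme ray has $\lambda>0$, and we scale it so that $\lambda=1$. It satisfies $z_j=\max_ix_{ji}$ for every $j$, since otherwise we could subtract a small multiple of $\rho_j$. Let $i_j$ attain this maximum. If $U_{i_1},\dots,U_{i_k}$ miss some $\omega$, then

$$1\le\sum_j\sum_{i\ne i_j}x_{ji}=k-\sum_jz_j,$$

so $\varphi\le-\frac12$.

Conversely, a cover $U_{i_1},\dots,U_{i_k}$ gives a point of $C$ with $\lambda=x_{ji_j}=z_j=1$ and $\varphi=\frac12$. Its zero coordinates determine it up to scale, so it spans an extreme ray. Thus more than $k$ extreme rays have $\varphi>0$ if and only if a cover exists.

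**A polytope.** Add a variable $\Sigma$ equal to the sum of all the coordinates. By introducing variables for partial sums, write the whole system as equations of the form $a+b=d$ in three distinct variables. Every variable is a sum of distinct original coordinates, so it lies between $0$ and $\Sigma$.

The set $\Pi$ of solutions with all variables in $[0,1]$ is therefore affinely isomorphic to $C\cap\{\Sigma\le1\}$. Its vertices are the origin and one point with $\Sigma=1$ on each extreme ray. Every nonzero point of $C$ has at least two nonzero coordinates. So the origin is the only integral point of $\Pi$.

**A graphical model.** Create a binary node for each variable, and identify the variable with the probability of label $1$. For each equation $a+b=d$, create a factor on $(a,b,d)$ that allows only $000$, $101$ and $011$. The distribution of this factor must be $(1-d,a,b)$, and it exists exactly when $a+b=d$. Hence the face of the local polytope on which all forbidden configurations have probability zero is affinely isomorphic to $\Pi$.

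For a pairwise model, replace each factor by a node whose three labels are the allowed triples. Join this node to $a$, $b$ and $d$ by edges that allow only consistent pairs of labels. Give each binary node a third, forbidden label. The edge distributions are determined by the node distributions, so the corresponding face is again isomorphic to $\Pi$.

Finally, subtract from $\varphi$ a penalty $\Lambda$ times the total probability of forbidden configurations. By Cramer's rule, every nonzero coordinate of a vertex is at least $2^{-L}$, where $L$ is polynomial in the input size. So some $\Lambda$ of polynomial bit length gives every vertex outside the face a negative value.

The MAP assignment is then the origin of $\Pi$, with value $0$. The confounding vertices correspond to the extreme rays with $\varphi>0$, and they have distinct singleton marginals. There are more than $k$ of them exactly when a cover exists. ∎
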